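# Tight Rates for Stochastic Proximal Point Methods under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Tovmasyan, Malinovsky, Condat and Richtárik proved that the stochastic proximal point method (SPPM) converges with any stepsize on convex, $\phi$-smooth interpolation problems. For $(L_0,L_1)$-smooth functions, their iteration bounds grow exponentially with the initial distance. We determine the worst-case complexity of SPPM in the strongly convex case, up to an absolute constant, for every $\phi$ and every stepsize. Under $(L_0,L_1)$-smoothness the exponential factor disappears, and $L_1$ enters only through an additive term that is at most linear in the initial distance. As the stepsize grows, the worst-case error of SPPM tends to the exact minimax error over all methods that use the same samples. Besides convexity, our linear rate needs assumptions only on an arbitrarily small ball around the solution. It extends to inexact steps and to problems without interpolation. In the general convex case, we find the best constant of the $O(1/k)$ rate within a factor of two under $\ell$-smoothness. There the exponential factor is unavoidable for general distributions, but it disappears for finite sums after polynomially many iterations.

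## 1 Introduction

We study the **stochastic optimization** problem
$$\min_{x\in\mathbb R^d}\big\{f(x):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)]\big\},\tag{1}$$
in which the convex losses $f_\xi$ are accessible through independent samples. When $\mathcal D$ is uniform on $\{1,\dots,n\}$, this is the **finite-sum** problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\}.\tag{2}$$
Throughout, $x_*$ is a minimizer of $f$, and the starting point satisfies $\|x_0-x_*\|\le R$.

Many losses have gradients that are not globally Lipschitz. This has motivated conditions such as **$(L_0,L_1)$-smoothness** [2, 3], under which the curvature may grow with the gradient. The **stochastic proximal point method (SPPM)** suits such losses because its implicit step is stable for every stepsize $\gamma>0$.

Tovmasyan et al. [1] introduced the broader notion of **$\phi$-smoothness**. Their main theorem [1, Theorem 5.3] concerns losses that share a minimizer. It states that a point $\hat x_k$ drawn uniformly from $x_0,\dots,x_{k-1}$ satisfies
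$$\mathbb E f(\hat x_k)-f(x_*)\le\frac{\phi(R,R/\gamma)+2/\gamma}{2k}R^2,\tag{3}$$
and that, if $f$ is $\mu$-strongly convex,
$$\mathbb E\|x_k-x_*\|^2\le\Big(1-\frac{\mu}{\phi(R,R/\gamma)+2/\gamma}\Big)^kR^2.\tag{4}$$
For $(L_0,L_1)$-smooth losses, $\phi(R,R/\gamma)=(L_0+L_1R/\gamma)e^{L_1R}$. The experiments in [1] showed almost no dependence on the starting point, and the authors left this discrepancy for future work.

Our **contributions** are as follows.

- **A local assumption.** We replace $\phi$-smoothness by a strong growth condition on a ball of arbitrary radius around $x_*$ (Section 4). For strongly convex $f$, it follows from $\phi$-smoothness with interpolation, and also from the star similarity condition used in [1].

- **The tight complexity under strong convexity.** We show that the worst-case number of iterations needed to reach $\mathbb E\|x_k-x_*\|^2\le\varepsilon$ is
$$\Theta\Big(\frac1\mu\inf_{r>0}\Big\{\Big(L_\phi(r)+\frac1\gamma\Big)\log\frac{R^2}\varepsilon+\frac R{\gamma r}\Big\}\Big),$$
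where $L_\phi(r)\le\phi(r,0)$ is defined in Section 4. We also compute the minimax error exactly (Section 5.1).

- **Sharp bounds without strong convexity.** We find the best constant in (3) within a factor of two for every class of $\ell$-smooth losses. For $(L_0,L_1)$-smooth finite sums, we replace $e^{L_1R}$ by $e^{nL_1^2R^2/k}$ (Section 5.2).

- **Convergence without interpolation.** The linear rate persists, up to a noise term, for every stepsize (Section 6). This also removes the stepsize restriction from the result of [1] on exact SPPM under star similarity.

## 2 Preliminaries

The first two assumptions are in force throughout the paper.

**Assumption 2.1 (Differentiability).** Almost every $f_\xi:\mathbb R^d\to\mathbb R$ is differentiable, $f$ is finite, and $\nabla f=\mathbb E\nabla f_\xi$.

**Assumption 2.2 (Convexity).** Almost every $f_\xi$ is convex.

For $r\in(0,\infty]$, let $\mathbb B_r$ be the closed ball of radius $r$ around $x_*$. The strong convexity assumed in [1] is the case $r=\infty$ of the next condition.

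**Assumption 2.3 (Strong convexity on a ball).** For some $\mu>0$ and all $x,y\in\mathbb B_r$,
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac\mu2\|x-y\|^2.$$

**Assumption 2.4 (Interpolation).** $\nabla f_\xi(x_*)=0$ almost surely.

**Assumption 2.5 ($\phi$-smoothness [1]).** There is a function $\phi:[0,\infty)^2\to[0,\infty)$, nondecreasing in each variable, such that almost every $f_\xi$ satisfies
$$\|\nabla f_\xi(x)-\nabla f_\xi(y)\|\le\phi\big(\|x-y\|,\|\nabla f_\xi(y)\|\big)\|x-y\|\qquad\forall x,y.$$

Symmetric $(L_0,L_1)$-smoothness is equivalent to this assumption with
$$\phi(s,g)=(L_0+L_1g)e^{L_1s};\tag{5}$$
see [3] or [6, Lemma 2.1]. We take $L_0,L_1>0$ in (5). For a general $\phi$ we set $L_0:=\lim_{s\downarrow0}\phi(s,0)$, which agrees with (5).

We also use a first-order version of the condition of Li et al. [4].

**Assumption 2.6 ($\ell$-smoothness).** There is a continuous nondecreasing $\ell:[0,\infty)\to(0,\infty)$ such that, almost surely, $\nabla f_\xi$ is locally Lipschitz and
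$$\limsup_{x\to y}\frac{\|\nabla f_\xi(x)-\nabla f_\xi(y)\|}{\|x-y\|}\le\ell(\|\nabla f_\xi(y)\|)\qquad\forall y.$$

Assumption 2.5 implies Assumption 2.6 for any such $\ell$ with $\ell(g)\ge\lim_{s\downarrow0}\phi(s,g)$. For (5), one can take $\ell(g)=L_0+L_1g$.

**Assumption 2.7 (Star similarity [1]).** For all $x$,
$$\mathbb E\|\nabla f_\xi(x)-\nabla f(x)-\nabla f_\xi(x_*)\|^2\le\delta_*^2\|x-x_*\|^2.$$

### 2.1 The Stochastic Proximal Point Method

At iteration $k$, draw an independent sample $\xi_k\sim\mathcal D$ and define
$$\Psi_k(z):=f_{\xi_k}(z)+\frac1{2\gamma}\|z-x_k\|^2,\qquad y_k:=\arg\min\Psi_k=\operatorname{prox}_{\gamma f_{\xi_k}}(x_k).$$
The point $y_k$ is characterized by $y_k+\gamma\nabla f_{\xi_k}(y_k)=x_k$. We analyze both methods of [1].

> **Algorithm 1 (SPPM).** Set $x_{k+1}:=y_k$.
>
> **Algorithm 2 (SPPM-inexact).** Compute $u_k\approx y_k$ and set $x_{k+1}:=x_k-\gamma\nabla f_{\xi_k}(u_k)$.

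**Assumption 2.8 (Inexact proximal condition).** For some $c\in[0,1)$ and all $k$,
$$\gamma^2\|\nabla\Psi_k(u_k)\|^2\le c\|x_k-y_k\|^2.$$

This is the accuracy required in [1, Theorem 5.4]. Exact SPPM is the case $c=0$. The table lists the main notation.

| Symbol | Meaning |
|---|---|
| $R$ | bound on the initial distance to $x_*$ |
| $r$ | radius on which the local assumptions hold |
| $\kappa$ | local strong growth constant |
| $L_\phi(r)$ | effective smoothness at radius $r$, see (7) |
| $H$ | extremal $\ell$-smooth function, see (11) |
| $\hat x_k$, $\bar x_k$ | uniformly random element, and mean, of $x_0,\dots,x_{k-1}$ |

## 3 Related work

Several analyses give linear rates for SPPM with large stepsizes. Richtárik et al. [8] need no smoothness, but require each $f_\xi$ to be strongly convex. Pătraşcu [9] assumes quadratic growth of the averaged Moreau envelope, and verifies it under global smoothness or restricted strong convexity of the losses. Li et al. [10] compare the averaged envelope with $f$ for $L$-smooth losses, at the cost of a factor $1+\gamma L$. We follow these last two works in using envelopes, but our comparison inequality requires no smoothness.

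Asi and Duchi [11] and Chadha et al. [12] treat interpolation problems under a global expected growth condition. The contraction factor in [12, Corollary 4.1] has the same two-regime form as our preliminary bound (8). That paper also proves lower bounds for all methods, and we borrow the device of a rarely sampled informative loss. The strong growth condition comes from the analysis of stochastic gradient descent [13, 14], where it is combined with smoothness and a restricted stepsize. A version centered at the optimum appears in [15].

Under generalized smoothness, gradient methods with clipped or Polyak stepsizes avoid exponential factors in deterministic problems [5, 6, 7]. Gorbunov et al. [6] extend this to finite sums with a common minimizer. Recent work studies the oracle complexity of $(L_0,L_1)$-smooth finite sums [16, 17]. In particular, [17] reports an accelerated method for interpolation problems whose complexity contains the term $n(1+L_1^2R^2)$. Our finite-sum result concerns unmodified SPPM with an arbitrary stepsize, and does not compete with accelerated methods in its dependence on the accuracy. Stepsize stability [18] and last-iterate rates without strong convexity [19, 20] have also been studied recently. We are not aware of an earlier tight bound for SPPM under generalized smoothness.

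Two probabilistic tools used below are classical: exponential Lyapunov functions [21], and the moment computation behind Khas'minskii's lemma [22].

## 4 Local Strong Growth: A Weaker Assumption

**Assumption 4.1 (Local strong growth).** For some $\kappa\ge1$ and all $z\in\mathbb B_r$,
$$\mathbb E\|\nabla f_\xi(z)-\nabla f_\xi(x_*)\|^2\le\kappa\|\nabla f(z)\|^2.$$

To relate this to $\phi$-smoothness, we measure how fast the gradient of a $\phi$-smooth function can grow away from a minimizer. Let $\mathcal G_\phi$ be the set of nondecreasing functions $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$ and
$$G(b)-G(a)\le(b-a)\,\phi(b-a,G(a))\qquad\text{for }0\le a<b.\tag{6}$$
For $0<r<\infty$, define
$$L_\phi(r):=\sup_{G\in\mathcal G_\phi}\frac{G(r)}r.\tag{7}$$

**Lemma 4.2.** *The function $L_\phi$ is nondecreasing, and $L_0\le L_\phi(r)\le\phi(r,0)$. If $h$ is $\phi$-smooth and $\nabla h(x_*)=0$, then $\|\nabla h(x)\|\le L_\phi(r)\|x-x_*\|$ on $\mathbb B_r$. For (5),*
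$$L_\phi(r)=L_0\frac{e^{L_1r}-1}{L_1r}.$$

The next lemma shows that Assumption 4.1 covers both settings of [1].

**Lemma 4.3.** *Let Assumption 2.3 hold on $\mathbb B_r$, with $r<\infty$ in (i) and (ii). Then Assumption 4.1 holds on $\mathbb B_r$ with*

*(i) $\kappa=L_\phi(r)/\mu$, under Assumptions 2.4 and 2.5;*

*(ii) $\kappa=\phi(r,b)/\mu$, under Assumption 2.5, if $\|\nabla f_\xi(x_*)\|\le b$ almost surely;*

*(iii) $\kappa=1+\delta_*^2/\mu^2$, under Assumption 2.7.*

## 5 Convergence Results under Interpolation

### 5.1 The Strongly Convex Case

Define the Bregman divergence at the solution and its Moreau envelope by
$$D_\xi(x):=f_\xi(x)-f_\xi(x_*)-\langle\nabla f_\xi(x_*),x-x_*\rangle,\qquad M^\eta_\xi(x):=\min_y\Big\{D_\xi(y)+\frac{\|x-y\|^2}{2\eta}\Big\}.$$
Under interpolation, one step of SPPM decreases $\|x-x_*\|^2$ by at least $2\gamma M_\xi^\gamma(x)$. The proof of (4) bounds this decrease using smoothness near the current iterate, where the curvature can be very large. We instead bound every loss from below by its tangent plane at one common point close to $x_*$. That point is a proximal point of $f$ with a much larger stepsize, and it is used only in the analysis.

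**Lemma 5.1.** *Let Assumptions 2.3 and 4.1 hold on $\mathbb B_r$. If $\lambda\ge\kappa\eta>0$ and $\|x-x_*\|\le(1+\lambda\mu)r$, then*
$$\mathbb EM_\xi^\eta(x)\ge\min_z\Big\{f(z)-f(x_*)+\frac{\|x-z\|^2}{2\lambda}\Big\}\ge\frac{\mu\|x-x_*\|^2}{2(1+\lambda\mu)}.$$

Combining this argument with an exponential Lyapunov function gives the main upper bound.

**Theorem 5.2.** *Let Assumption 2.4 (Interpolation) hold, and let Assumptions 2.3 (Strong convexity) and 4.1 (Local strong growth) hold on $\mathbb B_r$. Run SPPM, or SPPM-inexact under Assumption 2.8, with any $\gamma>0$. Put*
$$Q:=\frac\kappa{1-c}+\frac1{\gamma\mu}.$$
*Then, for every $k\ge0$,*
$$\mathbb E\|x_k-x_*\|^2\le\Big(1-\min\Big\{\frac1Q,\frac{\gamma\mu r}R\Big\}\Big)^kR^2\tag{8}$$
*and*
$$\mathbb E\|x_k-x_*\|^2\le\exp\Big(-\frac1{3Q}\Big(k-\frac{2R}{\gamma\mu r}\Big)\Big)R^2.\tag{9}$$

Under the hypotheses of (4), the theorem holds for all $r$ at once, with $\kappa=L_\phi(r)/\mu$. Taking $r=R$ in (8) replaces $\phi(R,R/\gamma)+2/\gamma$ by the smaller quantity $L_\phi(R)+1/\gamma$. This already implies (4) and its inexact version in [1, Theorem 5.4].

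The main gain comes from (9), in which $R$ causes only an additive delay. Optimizing over $r$ gives the true complexity.

Let $\mathcal C(\phi,\mu,R)$ be the class covered by (4). It consists of all problems and starting points, in any dimension, that satisfy Assumptions 2.1–2.5 with $r=\infty$ and $\|x_0-x_*\|\le R$. Let $K(\varepsilon)$ be the least $k$ such that SPPM satisfies $\mathbb E\|x_k-x_*\|^2\le\varepsilon$ on the whole class.

**Theorem 5.3.** *Let $\phi$ and $\gamma,R>0$ be arbitrary, and let $0<\mu\le L_0/2$ and $0<\varepsilon\le R^2/16$. Put $\Lambda:=\log(R^2/\varepsilon)$ and*
$$N:=\frac1\mu\inf_{r>0}\Big\{\Big(L_\phi(r)+\frac1\gamma\Big)\Lambda+\frac R{\gamma r}\Big\}.$$
*Then $N/13\le K(\varepsilon)\le3N+1$. The lower bound holds already in dimension one.*

The class is empty unless $\mu\le L_0$. The restriction $\mu\le L_0/2$ is used only for the lower bound.

**Corollary 5.4.** *For $(L_0,L_1)$-smooth losses, under the conditions of Theorem 5.3,*
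$$K(\varepsilon)=\Theta\left(\frac{L_0+1/\gamma}\mu\,\Lambda+\frac{L_1R}{\gamma\mu\log\big(e+\frac{L_1R}{\gamma L_0\Lambda}\big)}\right),\tag{10}$$
*with absolute constants.*

For comparison, (4) gives $\big((L_0+L_1R/\gamma)e^{L_1R}+2/\gamma\big)\Lambda/\mu$ iterations. Once $\gamma\ge(1+L_1R)/L_0$, formula (10) becomes $\Theta(L_0\Lambda/\mu)$, as if the losses were $L_0$-smooth. The next theorem shows that no method does better. An *estimator* is any measurable, possibly randomized, function of $x_0$ and of the entire functions $f_{\xi_0},\dots,f_{\xi_{k-1}}$.

**Theorem 5.5.** *For every $\phi$, every $0<\mu\le L_0$ and every $k\ge1$,*
$$\inf_{\text{estimators }\tilde x}\ \sup_{\mathcal C(\phi,\mu,R)}\mathbb E\|\tilde x-x_*\|^2=\Big(1-\frac\mu{L_0}\Big)^kR^2=\lim_{\gamma\to\infty}\ \sup_{\mathcal C(\phi,\mu,R)}\mathbb E\|x_k-x_*\|^2,$$
*where $x_k$ is the SPPM iterate.*

Thus the minimax error depends on $\phi$ only through the number $L_0$.

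### 5.2 The General Convex Case

Without strong convexity, the growth of the losses far from $x_*$ does matter. Given $\ell$, define
$$J(g):=\int_0^g\frac{du}{\ell(u)},\qquad H(t):=\int_0^tJ^{-1}(s)\,ds\quad\text{for }0\le t<J(\infty).\tag{11}$$
Equivalently, $H''=\ell(H')$ and $H(0)=H'(0)=0$. For $\ell(g)=L_0+L_1g$, we have $J(\infty)=\infty$ and
$$H(t)=\frac{L_0}{L_1^2}\big(e^{L_1t}-1-L_1t\big).\tag{12}$$

**Theorem 5.6.** *Let Assumptions 2.4 (Interpolation) and 2.6 ($\ell$-smoothness) hold, with $R<J(\infty)$. For any $\gamma>0$ and $k\ge1$, SPPM satisfies*
$$\mathbb Ef(\hat x_k)-f(x_*)\le\frac1k\Big(H(R)+\frac{R^2}{2\gamma}\Big).\tag{13}$$
*If a bound $C/k$ holds in place of (13) for all such problems and all $k$, then $C\ge\max\{H(R),R^2/(2\gamma)\}$. Moreover, every estimator based on $k$ samples has worst-case expected suboptimality at least $H(R)/(e(k+1))$ on these problems.*

If $x\mapsto H(|x|)$ is itself $\phi$-smooth, then $H(R)\le\phi(R,0)R^2/2$, so (13) improves on (3). This applies to the $L$-smooth, $(L_0,L_1)$-smooth and $\alpha$-symmetric classes of [1], with $\ell(g)=L_0+L_1g^\alpha$. For other $\phi$, one can take the smaller of the two bounds. In the $(L_0,L_1)$-smooth case, the exponential term shrinks by a factor of at least $\frac12(L_1R)^2\big(1+\frac{L_1R}{\gamma L_0}\big)$, and no method can remove what remains.

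The lower bound for estimators uses a loss that is sampled with probability about $1/k$. A finite sum contains no such loss once $k\gg n$, and the rate then improves.

**Theorem 5.7.** *Consider (2) under Assumptions 2.4 (Interpolation) and 2.5 ($\phi$-smoothness), and run SPPM with any $\gamma>0$.*

*(i) Let $\delta\in(0,1)$, $\tau:=2\log(2/\delta)$ and $R_k:=R\min\{1,\sqrt{n\tau/k}\}$. With probability at least $1-\delta$, for all $k\ge1$,*
$$f(\bar x_k)-f(x_*)\le\frac{\phi(R_k,R_k/\gamma)+2/\gamma}{2k}\,\tau R^2.$$

*(ii) For $(L_0,L_1)$-smooth losses and all $k\ge1$,*
$$\mathbb Ef(\bar x_k)-f(x_*)\le\frac{(L_0+1/\gamma)R^2}k\exp\Big(\frac{nL_1^2R^2}k\Big).$$

*(iii) For all $k\ge n\ge2$, there is an $(L_0,L_1)$-smooth problem of this kind in $\mathbb R^2$ such that, for all sufficiently large $\gamma$ and with $H$ as in (12),*
$$\mathbb Ef(\bar x_k)-f(x_*)\ge\frac1nH\Big(\frac R6\sqrt{\frac nk}\Big).$$

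By (ii), expected suboptimality $\varepsilon$ is reached in $O\big((L_0+1/\gamma)R^2/\varepsilon+nL_1^2R^2\big)$ iterations. The bound in (iii) equals $\frac{L_0R^2}k\cdot\frac{e^z-1-z}{36z^2}$ with $z=\frac{L_1R}6\sqrt{n/k}$. Hence a guarantee of order $(L_0+1/\gamma)R^2/k$ for all stepsizes requires $k=\Omega(nL_1^2R^2)$, in the range $k\ge n\ge2$.

## 6 Convergence Results without Interpolation

Without interpolation, the iterates can leave every ball. We control these excursions with a tail condition on the noise at the optimum.

**Assumption 6.1 (Subexponential noise at the optimum).** For some $\sigma>0$,
$$\mathbb E\big[\|\nabla f_\xi(x_*)\|^2e^{\|\nabla f_\xi(x_*)\|/\sigma}\big]\le\sigma^2.$$

If $\|\nabla f_\xi(x_*)\|\le b$ almost surely, then $\sigma=2b$ works. In particular, the assumption holds for every finite sum.

**Theorem 6.2.** *Let Assumptions 2.3 (Strong convexity) and 4.1 (Local strong growth) hold on $\mathbb B_r$. Run SPPM with any $\gamma>0$, and let $k\ge0$.*

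*(i) If $r<\infty$ and Assumption 6.1 holds, then, with $Q:=\kappa+\frac{16\sigma^2}{\mu^2r^2}+\frac1{2\gamma\mu}$,*
$$\mathbb E\|x_k-x_*\|^2\le\exp\Big(-\frac1{12Q}\Big(k-\frac{4R}{\gamma\mu r}\Big)\Big)R^2+48Q\gamma^2\sigma^2.$$

*(ii) If $r=\infty$ and $\mathbb E\|\nabla f_\xi(x_*)\|^2\le\sigma_*^2$, then, with $Q:=\kappa+\frac1{2\gamma\mu}$,*
$$\mathbb E\|x_k-x_*\|^2\le\Big(1-\frac1{2Q}\Big)^kR^2+4Q\gamma^2\sigma_*^2.$$

In both parts, the noise term is $O(\gamma)$ as $\gamma\to0$. Together with Lemma 4.3(ii), part (i) extends the linear rate for $\phi$-smooth losses beyond interpolation. Together with Lemma 4.3(iii), part (ii) recovers [1, Theorem 6.3] up to constants and dispenses with its condition $\gamma\le\mu/(4\delta_*^2)$.

**Remark 6.3.** Expected function values admit no such bound for all stepsizes. Take the three $(L_0,L_1)$-smooth losses $bx$, $-bx$ and $H(|x|)$ on $\mathbb R$, with $H$ from (12), and let $x_0=x_*=0$. Their mean $H(|x|)/3$ is strongly convex. With probability at least $3^{-k}$ we have $x_k=k\gamma b$. Therefore $\mathbb Ef(x_k)\ge3^{-k-1}H(k\gamma b)$, which tends to infinity when $\gamma bL_1>\log3$.

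## 7 Conclusion

For strongly convex interpolation problems, we have characterized the complexity of SPPM for every $\phi$ and every stepsize. It is governed by the smoothness near the solution and by an additive delay. For general convex problems, the growth of the losses at distance $R$ is an unavoidable cost, which fades for finite sums.

Our bounds count samples and proximal steps, and do not include the work of an inner solver. We leave open the sharp convex rate for $\phi$-smooth classes that are not described by a function $\ell$, and lower bounds matching Theorem 6.2.

# Appendix

Unless stated otherwise, we translate so that $x_*=0$. Write $g_\xi:=\nabla f_\xi(0)$ and $F:=f-f(0)$. Then $\mathbb Eg_\xi=0$ and $F=\mathbb ED_\xi$. Each $D_\xi$ is convex and nonnegative, with $D_\xi(0)=0$. Hence $M^\eta_\xi$ is convex and
$$0\le2\eta M_\xi^\eta(x)\le\|x\|^2.\tag{14}$$

## A Fundamental Lemmas

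The following inequality appears in the proof of [1, Theorem 5.4]. We include its short derivation.

**Lemma A.1.** *Under Assumption 2.8,*
$$\|x_{k+1}\|^2\le\|x_k\|^2-2\gamma\big(f_{\xi_k}(y_k)-f_{\xi_k}(0)\big)-(1-c)\|x_k-y_k\|^2.\tag{15}$$
*If Assumption 2.4 also holds, then, with $\eta=\gamma/(1-c)$,*
$$\|x_{k+1}\|^2\le\|x_k\|^2-2\gamma M^\eta_{\xi_k}(x_k).\tag{16}$$
*In that case $\|x_k\|\le R$ for all $k$.*

*Proof.* Let $v=\nabla f_{\xi_k}(u_k)$. Expanding squares gives
$$\|x_k-\gamma v\|^2=\|x_k\|^2-2\gamma\langle v,u_k\rangle-\|x_k-u_k\|^2+\gamma^2\|\nabla\Psi_k(u_k)\|^2.$$
By convexity and the minimality of $y_k$,
$$2\gamma\langle v,u_k\rangle+\|x_k-u_k\|^2\ge2\gamma\big(\Psi_k(u_k)-f_{\xi_k}(0)\big)\ge2\gamma\big(\Psi_k(y_k)-f_{\xi_k}(0)\big).$$
Assumption 2.8 now gives (15). Under interpolation $f_\xi-f_\xi(0)=D_\xi$, which gives (16). ∎

The next lemma supplies the functions used in the lower bounds. Let $G_\phi$ be the pointwise supremum of $\mathcal G_\phi$, so that $G_\phi(r)=rL_\phi(r)$.

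**Lemma A.2.** *(i) For every $r>0$, the function $G^r$ equal to $G_\phi(t)$ for $t\le r$ and to $L_\phi(r)t$ for $t\ge r$ belongs to $\mathcal G_\phi$.*

*(ii) For $G\in\mathcal G_\phi$, the function $h_G(x):=\int_0^{|x|}G(t)\,dt$ on $\mathbb R$ is convex, differentiable and $\phi$-smooth.*

*Proof.* (i) Taking $a=0$ in (6) gives $G_\phi(t)\le t\phi(t,0)<\infty$. Since $\phi$ is nondecreasing, every $G\in\mathcal G_\phi$ satisfies
$$G(b)\le G_\phi(a)+(b-a)\phi(b-a,G_\phi(a)).$$
Hence $G_\phi\in\mathcal G_\phi$. Summing (6) over a partition of $[0,t]$ with mesh at most $s$ yields
$$G_\phi(t)\le t\,\phi(s,G_\phi(t))\qquad\text{for all }s>0.\tag{17}$$

It remains to check (6) for $G^r$ when $b>r$. Put $L=L_\phi(r)$ and $P=\phi(b-a,G^r(a))$.

If $a\ge r$, then (17) gives $L\le\phi(b-a,G_\phi(r))\le P$, as required.

If $a<r$, then $G_\phi(a)\le aP$ by (17), and $G_\phi(r)-G_\phi(a)\le(r-a)P$ by (6). Adding these gives $L\le P$. Therefore
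$$G^r(b)-G^r(a)=G_\phi(r)-G_\phi(a)+L(b-r)\le(b-a)P.$$

(ii) By (6), $G$ is locally Lipschitz. So $h_G'$, the odd extension of $G$, is continuous and nondecreasing. For two points of the same sign, $\phi$-smoothness in either order follows from (6) and $G(a)\le G(b)$. For points $-a\le0\le b$, it follows from $G(a)+G(b)\le(a+b)\phi(a+b,0)$. ∎

### A.1 Proof of Lemma 4.2

Every nondecreasing $L_0$-Lipschitz function vanishing at zero lies in $\mathcal G_\phi$. Thus $L_\phi(r)\ge L_0$. The bound $L_\phi(r)\le\phi(r,0)$ was shown above. For $t\ge r$, Lemma A.2(i) gives $G_\phi(t)\ge G^r(t)=L_\phi(r)t$, so $L_\phi$ is nondecreasing.

Let $h$ be $\phi$-smooth with $\nabla h(0)=0$, and put $G(t)=\sup_{\|x\|\le t}\|\nabla h(x)\|$. Let $a<b$ and $\|x\|\le b$, and let $y$ be the projection of $x$ onto the ball of radius $a$. Then $\|x-y\|\le b-a$, so
$$\|\nabla h(x)\|\le G(a)+(b-a)\phi(b-a,G(a)).$$
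Hence $G\in\mathcal G_\phi$, and $\|\nabla h(x)\|\le G_\phi(\|x\|)\le L_\phi(r)\|x\|$ on $\mathbb B_r$.

For (5), each $G\in\mathcal G_\phi$ satisfies $G'\le L_0+L_1G$ almost everywhere. Grönwall's inequality gives $G(t)\le\frac{L_0}{L_1}(e^{L_1t}-1)$. This last function satisfies (6), because $e^z-1\le ze^z$. ∎

### A.2 Proof of Lemma 4.3

Let $L=L_\phi(r)$ in case (i) and $L=\phi(r,b)$ in case (ii). In both cases $\|\nabla D_\xi(w)\|\le L\|w\|$ on $\mathbb B_r$. Hence $D_\xi(w)\le\frac L2\|w\|^2$ there, and $L\ge\mu$.

Fix $z\in\mathbb B_r$ and let $v_\xi=\nabla D_\xi(z)$. The point $w=v_\xi/L$ lies in $\mathbb B_r$, so
$$D_\xi(z)+\langle v_\xi,w-z\rangle\le D_\xi(w)\le\frac{\|v_\xi\|^2}{2L}.$$
This says that $\|v_\xi\|^2\le2L\big(\langle v_\xi,z\rangle-D_\xi(z)\big)$. Taking expectations and using $F(z)\ge\frac\mu2\|z\|^2$, we get
$$\mathbb E\|v_\xi\|^2\le2L\Big(\|\nabla F(z)\|\|z\|-\frac\mu2\|z\|^2\Big)\le\frac L\mu\|\nabla F(z)\|^2.$$

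In case (iii),
$$\mathbb E\|v_\xi\|^2=\|\nabla F(z)\|^2+\mathbb E\|v_\xi-\nabla F(z)\|^2\le\|\nabla F(z)\|^2+\delta_*^2\|z\|^2.$$
The claim follows since $\mu\|z\|\le\|\nabla F(z)\|$ on $\mathbb B_r$. ∎

### A.3 Proof of Lemma 5.1

We prove slightly more, for later use. Let $\rho=\|x\|$, and let $\lambda>0$ satisfy $\rho\le(1+\lambda\mu)r$. Put $z=\operatorname{prox}_{\lambda F}(x)$, so that $x-z=\lambda\nabla F(z)$.

First, $z\in\mathbb B_r$. Suppose instead that $\|z\|>r$, and let $u=z/\|z\|$. Convexity and Assumption 2.3 give $\langle\nabla F(z),u\rangle\ge\langle\nabla F(ru),u\rangle\ge\mu r$. Then $\rho\ge\langle x,u\rangle>r+\lambda\mu r$, a contradiction.

Define
$$v_\xi:=\nabla D_\xi(z),\qquad A_\xi:=D_\xi(z)+\langle v_\xi,x-z\rangle.$$
Convexity gives $D_\xi(y)\ge A_\xi+\langle v_\xi,y-x\rangle$ for all $y$. Inserting this in the definition of $M_\xi^\eta$, and separately taking $y=0$, we obtain
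$$M_\xi^\eta(x)\ge A_\xi-\frac\eta2\|v_\xi\|^2,\qquad A_\xi\le\rho\|v_\xi\|.\tag{18}$$
Moreover, $\mathbb EA_\xi=F(z)+\lambda\|\nabla F(z)\|^2$. For any $0\le\theta\le\lambda/\kappa$, Assumption 4.1 therefore gives
$$\mathbb E\Big[A_\xi-\frac\theta2\|v_\xi\|^2\Big]\ge F(z)+\frac\lambda2\|\nabla F(z)\|^2=F(z)+\frac{\|x-z\|^2}{2\lambda}\ge\frac{\mu\rho^2}{2(1+\lambda\mu)}.\tag{19}$$
The last step uses $F(z)\ge\frac\mu2\|z\|^2$ and minimizes the resulting quadratic. The lemma follows from (18) and (19) with $\theta=\eta$. ∎

### A.4 A Contraction Lemma

**Lemma A.3.** *Let Assumptions 2.3 and 4.1 hold on $\mathbb B_r$, and let $\eta\ge\gamma>0$. Set*
$$Q=\frac{\kappa\eta}\gamma+\frac1{\gamma\mu},\qquad\beta=\frac2{3\gamma\mu rQ},\qquad V(u)=ue^{\beta\sqrt u}.$$
*For $x$ with $\rho=\|x\|>0$, let $U_\xi=\rho^2-2\gamma M_\xi^\eta(x)$. Then*
$$\mathbb EU_\xi\le\Big(1-\min\Big\{\frac1Q,\frac{\gamma\mu r}\rho\Big\}\Big)\rho^2,\qquad\mathbb EV(U_\xi)\le\Big(1-\frac1{3Q}\Big)V(\rho^2).\tag{20}$$

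By (14), $U_\xi\in[0,\rho^2]$. In particular, $U_\xi=0$ when $x=0$.

*Proof.* Note that $\gamma\mu Q=1+\kappa\eta\mu$. For the first inequality, apply Lemma 5.1 with $\lambda$ defined by $1+\lambda\mu=\max\{\gamma\mu Q,\rho/r\}$.

For the second, put $w=1+\beta\rho/2$ and define $\lambda$ by $1+\lambda\mu=3\gamma\mu Qw$. Then
$$1+\lambda\mu\ge\tfrac32\gamma\mu Q\beta\rho=\rho/r\qquad\text{and}\qquad\lambda\ge3\kappa\eta w.$$
Take $A_\xi$ and $v_\xi$ from Section A.3 for this $\lambda$.

The function $\log V$ is concave on $(0,\infty)$, with derivative $w/\rho^2$ at $\rho^2$. Hence
$$V(U_\xi)\le V(\rho^2)\exp\Big(-\frac{2\gamma w}{\rho^2}M_\xi^\eta(x)\Big),$$
and this also holds when $U_\xi=0$. Let $Y=\frac{2\gamma w}{\rho^2}\big(A_\xi-\frac\eta2\|v_\xi\|^2\big)$ and $Y_+=\max\{Y,0\}$. By (14) and (18),
$$\frac{2\gamma w}{\rho^2}M_\xi^\eta(x)\ge Y_+,\qquad Y_+\le\frac{2\gamma w}\rho\|v_\xi\|.$$
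Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$,
$$\frac{V(U_\xi)}{V(\rho^2)}\le1-Y+\frac{Y_+^2}2\le1-\frac{2\gamma w}{\rho^2}\Big(A_\xi-\frac{\eta+2\gamma w}2\|v_\xi\|^2\Big).$$
We have $\eta+2\gamma w\le3\eta w\le\lambda/\kappa$, so (19) applies. It gives
$$\frac{\mathbb EV(U_\xi)}{V(\rho^2)}\le1-\frac{\gamma\mu w}{1+\lambda\mu}=1-\frac1{3Q}.\qquad∎$$

## B Proofs for the Strongly Convex Case

### B.1 Proof of Theorem 5.2

Apply Lemma A.3 with $\eta=\gamma/(1-c)$, conditionally on the past. Inequality (16), the bound $\|x_k\|\le R$ and the first part of (20) give (8).

Since $V$ is increasing and $V(u)\ge u$, the second part of (20) gives
$$\mathbb E\|x_k\|^2\le\mathbb EV(\|x_k\|^2)\le\Big(1-\frac1{3Q}\Big)^kR^2e^{\beta R}.$$
This implies (9). ∎

### B.2 Proof of Theorem 5.3

**Upper bound.** If $k>3N$, there is an $r$ with
$$k\ge3\,\frac{L_\phi(r)+1/\gamma}\mu\,\Lambda+\frac{2R}{\gamma\mu r}.$$
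Lemma 4.3(i) and (9) then give $\mathbb E\|x_k\|^2\le\varepsilon$ on the whole class. Hence $K:=K(\varepsilon)\le3N+1$.

**Lower bound.** Clearly $K\ge1$. We use two problems on $\mathbb R$ with $x_0=R$, together with the inequality $1-q\ge e^{-2q}$ for $q\in[0,\frac12]$.

*First problem.* Let $f_\xi(x)=\frac{L_0}2x^2$ with probability $\mu/L_0$, and $f_\xi=0$ otherwise. This problem is in the class, and
$$\mathbb Ex_K^2=(1-q)^KR^2,\qquad q=\frac\mu{L_0}\big(1-(1+\gamma L_0)^{-2}\big)\le\min\{\tfrac12,2\gamma\mu\}.$$
Thus $\varepsilon\ge e^{-4\gamma\mu K}R^2$, that is,
$$\Lambda/\gamma\le4\mu K.\tag{21}$$

*Second problem.* Put
$$r=\frac R{5\gamma\mu K},\qquad p=\frac\mu{L_\phi(r)}\le\frac12.$$
With probability $p$, let $f_\xi=h_{G^r}$. Otherwise, let $f_\xi$ be the Huber function $h_G$ with $G(t)=2\mu\min\{t,r\}$. Since $2\mu\le L_0$, Lemma A.2 shows that both functions are convex and $\phi$-smooth. Both are minimized at zero.

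The derivative $f'$ is locally Lipschitz. On $(-r,r)$ we have $f''\ge2\mu(1-p)\ge\mu$ almost everywhere. Outside $[-r,r]$ we have $f''=pL_\phi(r)=\mu$. So $f$ is $\mu$-strongly convex on $\mathbb R$, and the problem is in the class.

With probability $(1-p)^K$, the first $K$ samples are all Huber functions. Each of these steps has length at most $2\gamma\mu r$, so $x_K\ge3R/5\ge R/2$ on this event. Therefore $\varepsilon\ge e^{-2pK}R^2/4$. It follows that $2pK\ge\Lambda-\log4\ge\Lambda/2$, that is,
$$L_\phi(r)\Lambda\le4\mu K.\tag{22}$$
Adding (21), (22) and the identity $R/(\gamma r)=5\mu K$ gives $N\le13K$. ∎

### B.3 Proof of Corollary 5.4

Put $\omega=L_1R/(\gamma L_0\Lambda)$ and $z_0=\log(e+\omega)\ge1$. By Lemma 4.2, with the substitution $z=L_1r$,
$$\mu N=\frac\Lambda\gamma+L_0\Lambda\,I,\qquad I:=\inf_{z>0}\frac{e^z-1+\omega}z.$$
Choosing $z=z_0$ gives $I\le2(1+\omega/z_0)$.

For the converse, the quotient is always at least $1$. For $z\le z_0$ it is at least $\omega/z_0$. For $z\ge z_0$ it is at least $(e^{z_0}-1)/z_0\ge\omega/z_0$. Thus $I\ge\frac12(1+\omega/z_0)$, and Theorem 5.3 gives (10). ∎

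### B.4 Proof of Theorem 5.5

Fix $r>0$. By Lemma 4.3(i) and (8), the limit superior as $\gamma\to\infty$ of the worst-case error of SPPM is at most $(1-\mu/L_\phi(r))^kR^2$. By Lemma 4.2, this tends to $(1-\mu/L_0)^kR^2$ as $r\downarrow0$.

For the lower bound, take $x_0=0$ and $x_*\in\{-R,R\}$. Let $f_\xi(x)=\frac{L_0}2(x-x_*)^2$ with probability $\mu/L_0$, and $f_\xi=0$ otherwise. With probability $(1-\mu/L_0)^k$, all $k$ samples are zero. On this event, the law of $\tilde x$ does not depend on $x_*$. Since $\frac12(\tilde x-R)^2+\frac12(\tilde x+R)^2\ge R^2$, one of the two problems has error at least $(1-\mu/L_0)^kR^2$.

SPPM is an estimator for each $\gamma$, so both equalities follow. ∎

## C Proofs for the General Convex Case

Inequality (23) below is a sharp form of the self-bounding inequalities in [4, 5, 6, 7].

**Lemma C.1.** *Let $h$ be convex and $\ell$-smooth, with $\min h=h(0)=0$. Let $\|x\|<J(\infty)$, and put*
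$$y=\operatorname{prox}_{\gamma h}(x),\qquad s=\|x-y\|,\qquad a=J(\|\nabla h(y)\|).$$
*Then*
$$H(a)\le h(y)\tag{23}$$
*and*
$$h(x)-h(y)\le H(a+s)-H(a)\le H(\|x\|)-H(\|y\|).\tag{24}$$

*Proof.* Along a unit-speed segment, $g=\|\nabla h\|$ is Lipschitz and satisfies $|g'|\le\ell(g)$ almost everywhere. Hence $J(\|\nabla h(\cdot)\|)$ is $1$-Lipschitz. Since $H'=J^{-1}$ and $\nabla h(0)=0$, it follows that
$$a\le\|y\|\le\|x\|,\qquad h(w)\le H(\|w\|)\quad\text{for }\|w\|<J(\infty).\tag{25}$$

Consider the gradient flow $\dot z=-\nabla h(z)$ with $z(0)=y$. By convexity it stays in a bounded set, so it exists for all times. The function $g(t)=\|\nabla h(z(t))\|$ is locally Lipschitz, with $|g'|\le\ell(g)g$ almost everywhere. Since $(H\circ J)'(g)=g/\ell(g)$,
$$\frac d{dt}\big[h(z)-H(J(g))\big]=-g^2-\frac{gg'}{\ell(g)}\le0\quad\text{almost everywhere}.$$
Also $\int_0^\infty g^2\le h(y)$, so $g(t_j)\to0$ along some sequence of times. As $h\ge0$, this proves (23).

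Let $v=\nabla h(y)$, so that $x=y+\gamma v$. If $v=0$, then (24) is trivial. Otherwise take $w=av/\|v\|$. By (25), convexity and (23),
$$H(a)\ge h(w)\ge h(y)+\langle v,w-y\rangle\ge H(a)+a\|v\|-\langle v,y\rangle.$$
Thus $\langle v,y\rangle\ge a\|v\|$. Writing $\Delta=2as+s^2$, we obtain
$$\|x\|^2=\|y\|^2+2\gamma\langle v,y\rangle+s^2\ge\|y\|^2+\Delta\ge(a+s)^2.$$
In particular, $a+s<J(\infty)$. At distance $t\le s$ from $y$, the gradient norm is at most $H'(a+t)$. Integrating from $y$ to $x$ gives the first inequality in (24).

The function $H'$ is convex and vanishes at zero, so $H'(t)/t$ is nondecreasing. Therefore $\psi(u)=H(\sqrt u)$ is convex and increasing. Since $a\le\|y\|$,
$$H(a+s)-H(a)=\psi(a^2+\Delta)-\psi(a^2)\le\psi(\|y\|^2+\Delta)-\psi(\|y\|^2)\le H(\|x\|)-H(\|y\|).\qquad∎$$

### C.1 Proof of Theorem 5.6

**Upper bound.** Let $W(t)=H(t)+t^2/(2\gamma)$. By (15), $2\gamma D_{\xi_t}(x_{t+1})\le\|x_t\|^2-\|x_{t+1}\|^2$. Combining this with (24) gives
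$$D_{\xi_t}(x_t)\le W(\|x_t\|)-W(\|x_{t+1}\|).$$
Hence $\sum_{t<k}D_{\xi_t}(x_t)\le W(R)$ almost surely. Since $\xi_t$ is independent of $x_t$, taking expectations proves (13).

**Sharpness of the constant.** Let $\tilde H$ equal $H$ on $[0,R]$, continued beyond $R$ with constant second derivative $H''(R)$. Then $\tilde H(|x|)$ is convex and $\ell$-smooth. With this single loss, $x_0=R$ and $k=1$, we get $C\ge H(R)$.

Next, take the single Huber loss $h$ with curvature $\ell(0)$ and maximal slope $g=R/(\gamma k)$, and let $x_0=R$. Then $h(x)\ge g|x|-g^2/(2\ell(0))$ and $x_t\ge R(1-t/k)$. Therefore
$$C\ge\sum_{t<k}h(x_t)\ge\frac{R^2}{2\gamma}-\frac{R^2}{2\gamma^2\ell(0)k}.$$
Letting $k\to\infty$ gives $C\ge R^2/(2\gamma)$.

**Arbitrary estimators.** Take $x_0=0$ and $x_*\in\{-R,R\}$. Let $f_\xi(x)=\tilde H(|x-x_*|)$ with probability $p=1/(k+1)$, and $f_\xi=0$ otherwise. All $k$ samples are zero with probability $(1-p)^k\ge1/e$. On this event, the suboptimality averaged over the two problems is
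$$\frac p2\big(\tilde H(|\tilde x-R|)+\tilde H(|\tilde x+R|)\big)\ge pH(R),$$
by convexity and monotonicity of $\tilde H$. ∎

### C.2 Proof of Theorem 5.7

Put $m_i=2\gamma M_i^\gamma$ and $m=\frac1n\sum_im_i$. Define
$$b_t=\frac{m(x_t)}{R^2},\qquad Z=\sum_{t\ge0}b_t.$$
By (16), $\mathbb E\big[\sum_{t\ge j}b_t\mid x_0,\dots,x_j\big]\le1$ for every $j$. For integers $q\ge1$,
$$Z^q\le q!\sum_{t_1\le\dots\le t_q}b_{t_1}\cdots b_{t_q}.$$
Summing out $t_q,t_{q-1},\dots,t_1$ by successive conditioning gives $\mathbb EZ^q\le q!$. Expanding the exponential, we obtain
$$\mathbb Ee^{Z/2}\le2,\qquad\mathbb E\big[Ze^{Z/4}\big]\le\sum_{q\ge0}(q+1)4^{-q}=\frac{16}9.\tag{26}$$

Let $z_i=\operatorname{prox}_{\gamma D_i}(\bar x_k)$ and $s_i=\|\bar x_k-z_i\|$, so that $m_i(\bar x_k)=2\gamma D_i(z_i)+s_i^2$. Convexity of $m$ and (14) give
$$m(\bar x_k)\le\frac{R^2Z}k,\qquad s_i^2\le m_i(\bar x_k)\le R^2\min\Big\{1,\frac{nZ}k\Big\}.\tag{27}$$

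**(i)** We have $\nabla D_i(z_i)=(\bar x_k-z_i)/\gamma$. Integrating Assumption 2.5 along the segment from $z_i$ to $\bar x_k$, as in [1], yields
$$D_i(\bar x_k)\le D_i(z_i)+\frac{s_i^2}\gamma+\frac{\phi(s_i,s_i/\gamma)}2s_i^2\le\Big(\frac1\gamma+\frac{\phi(s_i,s_i/\gamma)}2\Big)m_i(\bar x_k).$$
By (26), the event $Z\le\tau$ has probability at least $1-\delta$, and it does not depend on $k$. On this event $s_i\le R_k$. Averaging over $i$ and using (27) proves (i).

**(ii)** The function (12) satisfies
$$H'(t)=L_0t+L_1H(t)\le\sqrt{2L_0H(t)}+L_1H(t).$$
Thus $(\sqrt H)'\le\sqrt{L_0/2}+\frac{L_1}2\sqrt H$. Grönwall's inequality gives, for $a,s\ge0$,
$$H(a+s)\le e^{L_1s}\big(\sqrt{H(a)}+s\sqrt{L_0/2}\big)^2.$$
Define $a_i$ by $H(a_i)=D_i(z_i)$. By (23), $a_i\ge J(\|\nabla D_i(z_i)\|)$. So (24) and convexity of $H$ give $D_i(\bar x_k)\le H(a_i+s_i)$. By the Cauchy–Schwarz inequality,
$$D_i(\bar x_k)\le e^{L_1s_i}\Big(\frac1{2\gamma}+\frac{L_0}2\Big)m_i(\bar x_k).$$
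By (27), $L_1s_i\le L_1R\sqrt{nZ/k}\le nL_1^2R^2/k+Z/4$. Consequently,
$$F(\bar x_k)\le\frac{(L_0+1/\gamma)R^2}{2k}\,e^{nL_1^2R^2/k}\,Ze^{Z/4}.$$
Taking expectations and using (26) proves (ii).

**(iii)** Let $S_1$ and $S_2$ be lines through the origin at an acute angle $\theta$, where $\sin^2\theta=n/(2k)$. Set
$$f_1=H(\operatorname{dist}(\cdot,S_1)),\qquad f_2=\dots=f_n=H(\operatorname{dist}(\cdot,S_2)).$$
Each loss has the form $H(|\langle u,\cdot\rangle|)$ for a unit vector $u$, so it is convex and $(L_0,L_1)$-smooth. Take $x_0\in S_2$ with $\|x_0\|=R$.

As $\gamma\to\infty$, the proximal maps, which are nonexpansive, converge pointwise to the projections onto the lines. There are finitely many sample paths of length $k$. It therefore suffices to prove a strict inequality for the iteration with projections.

Those iterates stay on two rays forming the angle $\theta$. The function $\operatorname{dist}(\cdot,S_1)$ is linear on the cone between these rays. Let $1\le t<k$. Suppose that $\xi_{t-1}\ne1$ and that index $1$ occurs $j$ times among $\xi_0,\dots,\xi_{t-2}$. Then $x_t\in S_2$ and $\|x_t\|\ge R\cos^{2j}\theta$. Hence
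$$\mathbb E\operatorname{dist}(x_t,S_1)\ge R\sin\theta\Big(1-\frac1n\Big)\Big(1-\frac{\sin^2\theta}n\Big)^{t-1}\ge\frac{R\sin\theta}4.$$
The final bound also holds for $t=0$. By linearity,
$$\mathbb E\operatorname{dist}(\bar x_k,S_1)\ge\frac R{4\sqrt2}\sqrt{\frac nk}>\frac R6\sqrt{\frac nk}.$$
Since $f\ge f_1/n$ and $H$ is convex and strictly increasing, Jensen's inequality completes the proof. ∎

## D Proof of Theorem 6.2

Condition on $x=x_k$, and write $\xi=\xi_k$ and $y=x_{k+1}$. By (15) with $c=0$,
$$\|y\|^2\le\|x\|^2-2\gamma D_\xi(y)-\|x-y\|^2-2\gamma\langle g_\xi,x\rangle+2\gamma\langle g_\xi,x-y\rangle.$$
The last term is at most $2\gamma^2\|g_\xi\|^2+\frac12\|x-y\|^2$. Also $2\gamma D_\xi(y)+\frac12\|x-y\|^2\ge2\gamma M_\xi^{2\gamma}(x)$. Therefore
$$\|y\|^2\le\frac12\big(\|x\|^2-4\gamma M_\xi^{2\gamma}(x)\big)+\frac12\|x-2\gamma g_\xi\|^2.\tag{28}$$
The first bracket is the quantity $U_\xi$ of Lemma A.3, with both $\gamma$ and $\eta$ replaced by $2\gamma$.

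**Part (ii).** The first inequality in (20), with $r=\infty$, together with $\mathbb Eg_\xi=0$ gives
$$\mathbb E\|y\|^2\le\Big(1-\frac1{2Q}\Big)\|x\|^2+2\gamma^2\sigma_*^2.$$
Iterating proves the claim.

**Part (i).** Put $\nu=\sigma/(\mu r)$. Assumption 4.1 also holds with $\kappa+16\nu^2$ in place of $\kappa$. With this constant, Lemma A.3 applies with the $Q$ of the theorem and with $\beta=1/(3\gamma\mu rQ)$.

Let $\Phi(x)=V(\|x\|^2)=\|x\|^2e^{\beta\|x\|}$. The function $V(u)=\sum_{j\ge0}\beta^ju^{1+j/2}/j!$ is convex and increasing. So (28) and (20) give
$$\mathbb E\Phi(y)\le\frac12\Big(1-\frac1{3Q}\Big)\Phi(x)+\frac12\mathbb E\Phi(x-2\gamma g_\xi).\tag{29}$$

The function $\Phi$ is twice continuously differentiable. With $s=\beta\|x\|$, its Hessian has radial eigenvalue $q(s):=(2+4s+s^2)e^s$ and tangential eigenvalue $(2+s)e^s\le q(s)$. The function $q$ is increasing and $(\log q)'\le3$, so $q(s+t)\le q(s)e^{3t}$ for $t\ge0$. Using $e^s\le1+se^s$ twice, and then $6s\le2+\frac92s^2$, we also get
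$$q(s)\le2+6s+7s^2e^s\le4+12s^2e^s=4+12\beta^2\Phi(x).$$
Taylor's formula and $\mathbb Eg_\xi=0$ now yield
$$\mathbb E\Phi(x-2\gamma g_\xi)\le\Phi(x)+2\gamma^2\big(4+12\beta^2\Phi(x)\big)\,\mathbb E\big[\|g_\xi\|^2e^{6\gamma\beta\|g_\xi\|}\big].$$
Since $Q\ge1+16\nu^2\ge2\nu$, we have
$$6\gamma\beta=\frac{2\nu}{Q\sigma}\le\frac1\sigma,\qquad24\gamma^2\sigma^2\beta^2=\frac{8\nu^2}{3Q^2}\le\frac1{6Q}.$$
By Assumption 6.1,
$$\mathbb E\Phi(x-2\gamma g_\xi)\le\Big(1+\frac1{6Q}\Big)\Phi(x)+8\gamma^2\sigma^2.$$
Substituting into (29) gives
$$\mathbb E\Phi(y)\le\Big(1-\frac1{12Q}\Big)\Phi(x)+4\gamma^2\sigma^2.$$
Iterating, we conclude that
$$\mathbb E\|x_k\|^2\le\mathbb E\Phi(x_k)\le R^2\exp\Big(\beta R-\frac k{12Q}\Big)+48Q\gamma^2\sigma^2.$$
This is the stated bound, because $\beta R=\frac1{12Q}\cdot\frac{4R}{\gamma\mu r}$. ∎
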